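# Pointwise Minimax Limits of Coordinatewise Smoothing for Spherical Data

Claude

*Autonomous unpublished manuscript*

A direction-valued regression function is often estimated by smoothing each Cartesian coordinate of the response on its own and normalizing the result. We determine how accurate any procedure of this form, linear or not, can be. The predictor is uniform on $\mathbb S^{d-1}$, $d\ge3$, and the risk is mean-squared error at a point. The mean direction has Hölder smoothness $\beta$, while the mean resultant length has smoothness $\gamma\ge0$ and is bounded below by a small constant. The minimax risk has order $n^{-2/(2+a)}$, with $a=(d-1)/\beta$ for unrestricted estimators. For coordinatewise estimators, $a=1/\min(\beta,1+\gamma)+(d-2)/\min(\beta,2+\gamma)$, up to a logarithmic factor in the upper bound. If they must also commute with rotations of a response having at least three coordinates, then $a=(d-1)/\min(\beta,1+\gamma)$. The three exponents coincide when $\beta\le1+\gamma$ and are all different otherwise. For $\gamma=0$, no coordinatewise estimator improves on $n^{-4/(d+4)}$, even in a parametric model for the mean direction where $n^{-1}$ is attainable.

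KEY WORDS: Heteroscedasticity; Maximal correlation; Mean resultant length; Minimax lower bound; Rotational equivariance; Saturation.

## 1. INTRODUCTION

Many measurements are directions recorded at places on a globe, such as the orientation of a magnetic field or the heading of a wind. The conditional mean of such a response carries two pieces of information. Its direction is the usual target of regression. Its length, called the mean resultant length, measures how concentrated the response is. These need not be equally regular: a prevailing direction may change gradually across a coastline while the scatter about it changes abruptly.

Parametric models for a spherical predictor and a spherical response include the rotations of Chang (1986) and the Möbius maps of Downs (2003). Di Marzio, Panzera, and Taylor (2014) proposed a nonparametric method, which fits a local polynomial to each coordinate of the response and then normalizes. For a twice differentiable conditional mean on $\mathbb S^{d-1}$ they obtained the rate $n^{-4/(d+3)}$. To support this *separate* strategy, their Theorem 5.3 shows that a *joint* fit by generalized least squares has the same leading bias and variance. Welsh and Yee (2006) studied the corresponding question for Euclidean responses.

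Later work has mainly enlarged the range of spaces and of estimators. Lin et al. (2017) developed smoothing followed by projection for responses on embedded manifolds. Local Fréchet regression (Petersen and Müller 2019; Schötz 2022) has been extended to Riemannian predictors by Im and Jeon (2026), who obtain upper bounds of the usual order. Dümbgen and Haslebacher (2025) use local von Mises–Fisher likelihood, modeling direction and concentration together. Miyazaki and Im (2026) observe that, on a curved response space, the leading bias need not be determined by the regression function alone. These results analyze particular estimators. We know of no lower bound covering every separate procedure.

In this article we prove such a bound and match it up to a logarithmic factor, under uniform design and pointwise loss. The nuisance function is allowed to be rougher than the target, as in the work of Kennedy et al. (2024) on treatment effects. Let $\beta$ and $\gamma$ be the smoothness of the direction and of the length. When $\beta\le1+\gamma$, separate linear smoothing is rate optimal. This range contains the setting of Di Marzio, Panzera, and Taylor (2014), so our results do not conflict with their comparison. When $\beta>1+\gamma$, every separate estimator loses a power of $n$. Its best rate is that of a function with smoothness $1+\gamma$ in one variable and $\min(\beta,2+\gamma)$ in the others. In particular, smoothness beyond $2+\gamma$ is of no use to it.

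The difficulty in the lower bound is that a separate procedure need not estimate the coordinate means. Its outputs only have to be right up to a common positive factor, which may be random and may depend nonlinearly on the unknown length. This freedom is real, and our upper bound uses it to beat every linear smoother. To limit it, we follow the common factor around a closed chain of polynomially many models.

Section 2 sets out the model. Section 3 gives the rate for unrestricted estimators, and Section 4 contains the two bounds for separate ones. In Section 5 we show that rotational equivariance forces a separate estimator to be linear when the response has at least three coordinates, and we find the resulting rate. Section 6 treats two examples. Proofs are collected in the Appendix.

## 2. PRELIMINARIES

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb S^{d-1}\times\mathbb S^{q-1}$, where $d\ge3$, $q\ge2$, and $X$ is uniform. Put $D:=d-1$, and let $N(y):=y/\|y\|$, with $N(0):=0$. Write

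$$\mu(x):=\mathrm E[Y\mid X=x]=\rho(x)\,m(x),\qquad \rho:=\|\mu\|,\qquad m:=N(\mu).$$

Thus $m(x)$ is the unit vector minimizing the conditional expected squared distance to $Y$. We estimate $m$ at the point $x_0=(0,\dots,0,1)'$, with risk $\mathrm E\|\hat m-m(x_0)\|^2$. We write $v:=x-x_0$. Near $x_0$ we use the chart $u:=(v_1,\dots,v_D)'$, $\|u\|\le1/2$. Design points falling in this chart are denoted by $U_i$, and their density by $f$.

For $s>0$, the norm $\|g\|_{C^s}$ adds the suprema of the derivatives of order at most $\lceil s\rceil-1$ to the Hölder constants, with exponent $s-\lceil s\rceil+1$, of the highest ones. For a function on the sphere we take the infimum over extensions to the ball of radius 2. For $s=0$ we use the supremum norm and require only measurability. Fix $\beta>0$, $\gamma\ge0$, $L\ge2$ and $0<\rho_0\le1/(8q)$. The class $\mathcal P(\beta,\gamma)$ consists of the laws satisfying

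$$\rho\ge\rho_0,\qquad \|\rho\|_{C^\gamma}\le L,\qquad \max_\ell\|m_\ell\|_{C^\beta}\le L. \tag{1}$$

*Definition 2.1.* An estimator is *separate* if $\hat m=N(T_1,\dots,T_q)$, where each $T_\ell$ is a real measurable function of $X_1,\dots,X_n$ and of the $\ell$th coordinates $Y_1^{(\ell)},\dots,Y_n^{(\ell)}$. It is *linear* if $\hat m=N(\sum_i w_iY_i)$, with real weights depending only on the design.

Linear estimators are separate. At a given bandwidth they include the local constant and componentwise local linear fits of Di Marzio, Panzera, and Taylor (2014), as well as local Fréchet regression in the chordal metric. A separate estimator may use any nonlinear or adaptive method within each coordinate. A tuning parameter computed from all the response coordinates together is not covered.

Set $b_1:=\min(\beta,1+\gamma)$ and $b:=\min(\beta,2+\gamma)$. The three exponents are

$$a_J:=\frac D\beta,\qquad a_S:=\frac1{b_1}+\frac{D-1}b,\qquad a_L:=\frac D{b_1}. \tag{2}$$

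They are equal if $\beta\le1+\gamma$. Otherwise $a_J<a_S<a_L$.

All lower bounds use the conditional density $1+q\mu(x)'y$ with respect to the uniform law on $\mathbb S^{q-1}$. It has mean $\mu(x)$ and is rotationally symmetric about $m(x)$. The *model* $(r,g)$ is the one with

$$\mu=r\,(1,g,0,\dots,0)'. \tag{3}$$

Let $r_0:=1/(4q)$. Suppose that $\beta\ge\gamma$ and that $\|r-r_0\|_{C^\gamma}$ and $\|g\|_{C^\beta}$ are below a small constant. Then this model belongs to $\mathcal P(\beta,\gamma)$, with $\|\mu\|\le1/(2q)$ and $|g|\le1/2$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ refer to large $n$, with constants depending only on $d,q,\beta,\gamma,L,\rho_0$. We repeatedly use the fact that a function whose $j$th derivatives are $O(Ah^{-j})$, with $h\le1$, has $C^s$ norm $O(Ah^{-s})$. Finally, $W$ is a smooth radial function with values in $[0,1]$, supported inside the unit ball and equal to 1 on the ball of radius $3/4$.

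## 3. JOINT ESTIMATION

When the coordinates may be used together, the regularity of $\rho$ does not affect the rate. This benchmark follows by standard methods.

*Theorem 3.1.* With the infimum taken over all estimators,

$$\inf_{\hat m}\sup_{\mathcal P(\beta,\gamma)}\mathrm E\|\hat m-m(x_0)\|^2\asymp n^{-2/(2+a_J)}.$$

*Proof.* See the Appendix. □

The estimator maximizes a local sum of terms $Y_i'N(\theta(U_i))$ over vector polynomials $\theta$. In the expectation of this criterion, $\rho$ acts only as a positive weight.

## 4. SEPARATE ESTIMATION

### 4.1 Lower Bound

*Theorem 4.1.* With the infimum taken over all separate estimators,

$$\inf_{\hat m}\sup_{\mathcal P(\beta,\gamma)}\mathrm E\|\hat m-m(x_0)\|^2\gtrsim n^{-2/(2+a_S)}.$$

The bound persists if each $T_\ell$ may also use all the absolute values $|Y_i^{(j)}|$. If $\beta\ge2+\gamma$, it holds already over the models (3) in which $g$ is an affine function of $x$.

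*Proof.* See the Appendix. □

*Remark 4.1.* The idea is as follows. In model (3) the first coordinate sees $r$, the second sees $rg$, and $T_2/T_1$ must approximate $g(x_0)$. So $T_1$ selects a scale depending on $r$, and $T_2$ must reproduce it. A factor concentrated near $x_0$ can be moved from $g$ to $r$ without changing $rg$, and the scale must respond to this factor. The same factor can also be built up in many thin slices, each placed along the zero set of a suitable $g$. The second coordinate cannot detect any single slice, so the scale must hardly respond at all. The two requirements are compatible only if the risk is large.

### 4.2 Upper Bound

*Theorem 4.2.* There is a separate estimator such that

$$\sup_{\mathcal P(\beta,\gamma)}\mathrm E\|\hat m-m(x_0)\|^2\lesssim n^{-2/(2+a_S)}(\log n)^3.$$

*Proof.* See the Appendix. □

For $\beta>1+\gamma$, the construction makes every coordinate aim at the same nonlinear functional of $\rho$. Given a bandwidth $H$, let $Q_\rho$ minimize

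$$\int W(z)\{\rho(Hz)e^{-Q(z)}+Q(z)\}\,dz \tag{4}$$

over polynomials of degree at most $k:=\lceil b\rceil-1$, and put $\Phi(\rho):=\exp Q_\rho(0)$. This is the population version of a local gamma quasi-likelihood fit (Fan, Heckman, and Wand 1995). What we need from it is the identity

$$\Phi(e^S\rho)=e^{S(0)}\Phi(\rho)\qquad\text{for every polynomial }S\text{ of degree at most }k. \tag{5}$$

Coordinate $\ell$ finds a factorization $\tilde\rho\tilde m_\ell$ compatible with its own data and reports $\Phi(\tilde\rho)\tilde m_\ell(x_0)$. Neither factor is identified from that coordinate, but the reported number is close to $\Phi(\rho)m_\ell(x_0)$.

*Remark 4.2.* This estimator uses the constants of the class and serves to establish the exponent. It is not designed for computation. We do not know whether a logarithmic factor is necessary. Also, the proof of Theorem 4.1 uses models in which one coordinate of $m(x_0)$ is small, and it does not determine the rate under integrated loss.

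## 5. ROTATIONAL EQUIVARIANCE

A separate estimator refers to a choice of axes for the response. It is natural to ask that its value should not depend on this choice.

*Definition 5.1.* An estimator is *equivariant* if, for every sample and every $G\in SO(q)$, replacing each $Y_i$ by $GY_i$ replaces $\hat m$ by $G\hat m$.

*Theorem 5.1.* If $q\ge3$, an estimator is separate and equivariant if and only if it is linear.

*Proof.* See the Appendix. □

In Euclidean space, coordinatewise computation together with affine equivariance is known to single out the mean; see Obenchain (1971) and Rousseeuw and Leroy (1987, chap. 7). Theorem 5.1 is a directional counterpart, in which normalization allows an arbitrary common factor. It requires no continuity.

*Theorem 5.2.* With the infimum taken over linear estimators,

$$\inf_{\hat m}\sup_{\mathcal P(\beta,\gamma)}\mathrm E\|\hat m-m(x_0)\|^2\asymp n^{-2/(2+a_L)}.$$

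For $q\ge3$ this is therefore the minimax rate of separate equivariant estimators. If $\beta>1+\gamma$, the lower bound holds over the models (3) with affine $g$. If $b_1\le2$, the rate is attained by the local constant estimator with Langevin kernel and concentration $\kappa=n^{2/(2b_1+D)}$.

*Proof.* See the Appendix. □

The length $\rho$ enters the bias of a linear estimator much as the design density enters that of the Nadaraya–Watson estimator. Local linear weights remove the effect of the design density (Fan 1992). Theorem 5.2 shows that no weights based on the design can remove the effect of $\rho$.

## 6. EXAMPLES

### 6.1 Twice Differentiable Directions

Let $\beta=2$. Separate estimators attain $n^{-4/(d+3)}$ over $\mathcal P(2,\gamma)$ if and only if $\gamma\ge1$. Thus Lipschitz continuity of $\rho$ is the exact requirement on the Hölder scale. Table 1 shows the case in which $\rho$ is merely bounded below. The local constant estimator of Di Marzio, Panzera, and Taylor (2014) attains the rate in the last row.

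Table 1. Pointwise minimax rates for $\beta=2$ and $\gamma=0$

| Estimators | Predictor on $\mathbb S^{d-1}$ | Predictor on $\mathbb S^2$ |
|---|---|---|
| Unrestricted | $n^{-4/(d+3)}$ | $n^{-2/3}$ |
| Separate (up to logarithms) | $n^{-4/(d+4)}$ | $n^{-4/7}$ |
| Separate and equivariant, $q\ge3$ | $n^{-2/(d+1)}$ | $n^{-1/2}$ |

### 6.2 A Projected Linear Model

Keep the conditions on $\rho$ in (1), and suppose that

$$m(x)=N(1,\theta_0+\theta'x,0,\dots,0),\qquad |\theta_0|+\|\theta\|\le1. \tag{6}$$

This is a projected linear mean direction of the kind used by Presnell, Morrison, and Littell (1998).

*Corollary 6.1.* Over this family the unrestricted minimax risk is $O(n^{-1})$. The minimax risks of separate and of linear estimators obey the bounds of Theorems 4.1, 4.2 and 5.2 with $\beta=2+\gamma$.

*Proof.* See the Appendix. □

For $\gamma=0$, the last two rows of Table 1 are thus unchanged when $m$ is known up to $d+1$ parameters.

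## APPENDIX

**Proof of Theorem 3.1.** Let $h:=n^{-1/(2\beta+D)}$. For the lower bound, use the densities of Section 2 with $\rho\equiv r_0$, and compare $m\equiv(1,0,\dots,0)'$ with $m=N(1,ch^\beta W(v/h),0,\dots,0)$, for a small constant $c$. The Kullback–Leibler divergence between the two samples is $O(nh^{2\beta+D})=O(1)$. The two-point bound (Tsybakov 2009, Theorem 2.2) gives risk $\gtrsim h^{2\beta}$.

For the upper bound, let $\Theta$ be the set of $\mathbb R^q$-valued polynomials $\theta$ of degree less than $\beta$ with $|\,\|\theta(z)\|-1|\le Ch^\beta$ for $\|z\|\le1$. For $C$ large, $\Theta$ contains the Taylor polynomial $\theta^*$ of $z\mapsto m(hz)$. Let $\hat\theta$ maximize over $\Theta$ the criterion

$$G(\theta):=\frac1{nh^D}\sum_{\|U_i\|\le h}Y_i'N(\theta(U_i/h)),$$

and put $\hat m:=N(\hat\theta(0))$. We have

$$\mathrm EG(\theta)=\text{constant}-\frac12\int_{\|z\|\le1}(f\rho)(hz)\,\|N(\theta(z))-m(hz)\|^2dz,$$

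and $N(\theta(z))-m(hz)=\theta(z)-\theta^*(z)+O(h^\beta)$ on $\Theta$.

Replace $N$ by a smooth function agreeing with it near the unit sphere, which leaves $G$ unchanged on $\Theta$. In any norm on the coefficients, the inequality $G(\hat\theta)\ge G(\theta^*)$ then gives

$$\|\hat\theta-\theta^*\|^2\lesssim h^{2\beta}+\|\hat\theta-\theta^*\|\sup\|\nabla(G-\mathrm EG)\|,$$

the supremum being over a fixed ball containing $\Theta$. Each derivative of $G-\mathrm EG$ has second moment $O(1/(nh^D))$, uniformly on that ball. By Sobolev's embedding, so does the supremum. Hence $\mathrm E\|\hat\theta-\theta^*\|^2\lesssim h^{2\beta}$, and the result follows. □

**Proof of Theorem 4.1.** If $\beta\le1+\gamma$, apply Theorem 3.1. Otherwise put

$$\varepsilon:=n^{-1/(2+a_S)},\qquad \delta:=\varepsilon^{1/(1+\gamma)},\qquad H:=\varepsilon^{1/b}.$$

Then $\delta/H\to0$ and $n\varepsilon^2\delta H^{D-1}=1$. Let $\Delta^2$ be the largest risk over the models constructed below. We show that $\Delta\gtrsim\varepsilon$.

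*Step 1: the common scale.* Let $Z$ consist of the design and all the $|Y_i^{(\ell)}|$. Averaging the density $1+q\mu'y$ over sign changes gives 1, so $Z$ has the same law in every model. Given $Z$, the sign vectors of the $Y_i$ are independent, with probabilities

$$2^{-q}\Big(1+\sum_\ell\alpha_{i\ell}\sigma_\ell\Big),\qquad \sigma\in\{-1,1\}^q,\qquad \alpha_{i\ell}:=q\mu_\ell(X_i)|Y_i^{(\ell)}|.$$

Since $|\alpha_{i\ell}|\le1/2$, the first two signs of $Y_i$ have correlation at most $1/3$ in absolute value. The maximal correlation between two sequences formed from independent pairs is the largest maximal correlation of a pair (Witsenhausen 1975). For a binary pair, this is the absolute correlation. Therefore bounded functions $F_1$ of $T_1$ and $F_2$ of $T_2$ satisfy

$$\operatorname{var}(F_1-F_2\mid Z)\ge\tfrac23\operatorname{var}(F_1\mid Z). \tag{A.1}$$

The rest of this step is conditional on $Z$. The law of $T_1$ depends on the model only through $r$. Let $\Lambda(r)$ be the smallest median of $\log|T_1|$. For a model with $g(x_0)\ne0$, set

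$$\varsigma:=|g(x_0)|^{-1}\,\mathrm E[\|\hat m-m(x_0)\|^2\mid Z]^{1/2}.$$

Outside an event of probability at most $16\varsigma^2$ we have $\|\hat m-m(x_0)\|\le|g(x_0)|/4$. Then $T_1T_2\ne0$ and

$$\big|\log|T_2|-\log|g(x_0)|-\log|T_1|\big|\lesssim\|\hat m-m(x_0)\|/|g(x_0)|.$$

In particular, $\Lambda(r)$ is finite if $\varsigma<1/6$.

For $0<\tau\le1$, let $F_1$ and $F_2$ be the truncations to $[-\tau,\tau]$ of $\log|T_1|-\Lambda(r)$ and $\log|T_2|-\log|g(x_0)|-\Lambda(r)$. Then $\mathrm E(F_1-F_2)^2\lesssim\varsigma^2$. Because 0 is a median of $F_1$, we have $\mathrm EF_1^2\le2\operatorname{var}F_1$. Hence (A.1) gives $\mathrm EF_1^2\lesssim\varsigma^2$ and then $\mathrm EF_2^2\lesssim\varsigma^2$, uniformly in $\tau$. By Chebyshev's inequality there is a constant $C_1\ge6$ with the following property. Whenever $C_1\varsigma<1$, the variable $\log|T_2|$ lies within $C_1\varsigma$ of $\Lambda(r)+\log|g(x_0)|$ with probability at least $0.9$.

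Call models $(r,g)$ and $(\bar r,\bar g)$ *linked* if their conditional laws for the signs of $Y_1^{(2)},\dots,Y_n^{(2)}$ are within total variation distance $1/2$. The two intervals of probability $0.9$ must then intersect. So, provided that $C_1(\varsigma+\bar\varsigma)<1$,

$$\left|\Lambda(\bar r)-\Lambda(r)-\log\frac{|g(x_0)|}{|\bar g(x_0)|}\right|\le C_1(\varsigma+\bar\varsigma). \tag{A.2}$$

Define the *cost* of the pair as $1/|g(x_0)|+1/|\bar g(x_0)|$.

Let $c>0$ be a small constant, and put

$$\xi:=\|v\|^2/H^2,\qquad \Pi(\xi):=\prod_{j=1}^D(\xi+j),\qquad \varphi:=1/\Pi(\xi),\qquad \eta:=cH^\gamma.$$

We join $r_0$ to $r^*:=r_0(1+\eta\varphi)$ by two chains.

*Step 2: a chain along which the scale changes.* If $\beta<2+\gamma$, use the single pair

$$\big(r_0,\ cH^{b-\gamma}(1+\eta\varphi)\big),\qquad\big(r^*,\ cH^{b-\gamma}\big).$$

Both models are in the class for small $c$. They have the same $\mu_2$, so they are linked for every $Z$.

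If $\beta\ge2+\gamma$, note that the roots of $\Pi$ are simple. Hence $\Pi(\xi)+\eta=\prod_j(\xi+j+\eta_j)$ with real $\eta_j=O(\eta)$. For $j=1,\dots,D$, define

$$r_j:=r_0\prod_{i\le j}\frac{\xi+i+\eta_i}{\xi+i},$$

so that $r_D=r^*$ and $\|r_j-r_0\|_{C^\gamma}\lesssim c$. Use the pairs

$$\big(r_{j-1},\ cH^2(\xi+j+\eta_j)\big),\qquad\big(r_j,\ cH^2(\xi+j)\big).$$

Again $\mu_2$ is the same within each pair. The functions $g$ are affine with coefficients $O(c)$, since $H^2\xi=2-2x'x_0$ on the sphere.

In both cases the logarithms in (A.2) add up to $\log(1+\eta/D!)$. For fixed $c$, the total cost is $O(H^{\gamma-b})=O(H^\gamma/\varepsilon)$.

*Step 3: a chain along which the scale stays fixed.* Put

$$\omega(t):=\delta\max(t/H,H/t)^{1/3},\qquad t_1:=\delta^{3/4}H^{1/4},\qquad t_{j+1}:=t_j+\omega(t_j).$$

Then $\omega(t_1)=t_1$, $t_1/\delta\to\infty$, and $\delta\le\omega(t)\le t$ for $t\ge t_1$.

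For each $t_j\le4$, cut the shell $\{t_j\le\|v\|_\infty<t_{j+1}\}\subset\mathbb R^d$ into $2d$ cells, according to which of the numbers $\pm v_i$ equals $\|v\|_\infty$. Give such a cell the *level* $t=t_j$ and the affine function $g=c(\pm v_i-t)$. Add the central cell $\{\|v\|_\infty<t_1\}$, with level $t_1$ and $g=c(v_1-t_1)$. There are $O(1/\delta)$ cells. In each of them $|g(x_0)|=ct$, and

$$\sum_{\text{cells}}\frac1t\lesssim\frac1{t_1}+\int_0^\infty\frac{dt}{t\,\omega(t)}\lesssim\frac1\delta. \tag{A.3}$$

On the $\delta$-neighborhood of a cell of level $t$ we have $|g|\le3c\,\omega(t)$ and $\varphi\lesssim\min\{1,(H/t)^{2D}\}$. Moreover, $X$ falls in this neighborhood with probability $O(\omega(t)t^{D-1})$. For $t$ above a small constant, this holds because each coordinate of $X$ has a bounded density when $d\ge3$. For smaller $t$, it is immediate in the chart $u$ if the cell is central or $i\le D$. If $i=d$, the neighborhood misses the sphere, on which $|v_d|=\|v\|^2/2$.

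Let $\psi$ be the indicator of a cell convolved with a fixed smooth probability kernel scaled to radius $\delta$. These functions sum to 1 on the sphere. Set $K:=\lceil(H/\delta)^\gamma\rceil$. Starting from $r_0$, pass through the list of cells $K$ times. At each visit add $r_0(\eta/K)\varphi\psi$ to the current $r$. Pair the models before and after the visit, using the function $g$ of that cell in both. The chain ends at $r^*$.

Every intermediate function has the form $r_0\{1+(\eta/K)\varphi\,(i+\bar\psi)\}$, where $0\le i<K$ and $\bar\psi$ is the smoothed indicator of a union of cells. Therefore

$$\|r-r_0\|_{C^\gamma}\lesssim\eta H^{-\gamma}+(\eta/K)\delta^{-\gamma}\lesssim c,$$

and all the models are in the class.

At a visit, $\mu_2$ changes by $\Psi:=r_0(\eta/K)\varphi\psi g$. The bounds above give $|\Psi|\lesssim H$ and

$$n\,\mathrm E\Psi(X)^2\lesssim c^4n\delta^{2\gamma}\omega(t)^3t^{D-1}\min\{1,(H/t)^{4D}\}\le c^4n\delta^{3+2\gamma}H^{D-1}=c^4.$$

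The second inequality discards the factor $(t/H)^{D-2}$ if $t\le H$, and $(H/t)^{3D}$ if $t>H$.

Fix $c$ small enough. By Bernstein's inequality and a union bound, with probability tending to one we have $\sum_i\Psi(X_i)^2\le1/(3q^2)$ for all cells. The conditional Kullback–Leibler divergence for the second signs is at most $(4/3)q^2\sum_i\Psi(X_i)^2<1/2$. By Pinsker's inequality, all pairs of this chain are then linked. The logarithms in (A.2) vanish, and by (A.3) the total cost is $O(K/\delta)=O(H^\gamma/\varepsilon)$.

*Step 4: comparison.* Let $\Sigma$ be the sum of $\varsigma+\bar\varsigma$ over the pairs of both chains. Since $Z$ has a common law, Jensen's inequality gives $\mathrm E\Sigma\lesssim\Delta H^\gamma/\varepsilon$. Hence there is a value of $Z$ for which all pairs are linked and $\Sigma\lesssim\Delta H^\gamma/\varepsilon$.

If $C_1\Sigma\ge1$, then $\Delta\gtrsim\varepsilon$. Otherwise (A.2) holds for every pair. Evaluating $\Lambda(r^*)-\Lambda(r_0)$ along both chains gives

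$$H^\gamma\lesssim\log(1+\eta/D!)\le C_1\Sigma\lesssim\Delta H^\gamma/\varepsilon,$$

and again $\Delta\gtrsim\varepsilon$. The argument allowed each $T_\ell$ to depend on all of $Z$, and for $\beta\ge2+\gamma$ it used only affine $g$. □

**Proof of Theorem 4.2.** For $\beta\le1+\gamma$, use Theorem 5.2, whose proof is independent of this one. Otherwise put

$$\varepsilon:=(\log n/n)^{1/(2+a_S)},\qquad\delta:=\varepsilon^{1/(1+\gamma)},\qquad H:=\varepsilon^{1/b},\qquad V:=\delta H^{D-1}=\frac{\log n}{n\varepsilon^2}.$$

We work in the chart $u$, fix a coordinate $\ell$, and write $m$ for the scalar function $m_\ell$. Call a pair $(\rho,m)$ *admissible* if $\rho_0\le\rho\le1$, $|m|\le1$, and its $C^\gamma$ and $C^b$ norms in the chart obey the bounds implied by (1).

*Step 1: the estimator.* We use a minimum distance construction in the manner of Yatracos (1985). Let $\mathcal A$ consist of the intersections of the chart domain, an axis-parallel box, and a set $\{P\in I\}$, where $P$ is a polynomial of degree at most $k$ and $I$ is an interval. This class has finite Vapnik–Chervonenkis dimension. Put

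$$\nu_n(A):=\frac1n\sum_{U_i\in A}\frac{Y_i^{(\ell)}}{f(U_i)}.$$

For a class of finite dimension, the relative deviation inequalities (Boucheron, Bousquet, and Lugosi 2005, Theorem 5.1) give the following with probability at least $1-1/n$. Every event in the class, of probability $\pi$ say, has empirical frequency within $C\{(\pi\log n/n)^{1/2}+\log n/n\}$ of $\pi$. Apply this to the events $\{U\in A,\ \pm Y^{(\ell)}/f(U)>y\}$ and integrate over $y>0$. We obtain

$$\Big|\nu_n(A)-\int_A\rho m\Big|\le C_0\,\varepsilon(|A|+V)\qquad\text{for all }A\in\mathcal A.$$

Fix an $L^1$-dense sequence of admissible pairs. Let $(\tilde\rho,\tilde m)$ be its first member satisfying this inequality, with $2C_0$ in place of $C_0$, for all sets with rational parameters. If there is none, take $(1,0)$. Define

$$T_\ell:=\Phi(\tilde\rho)\,\tilde m(0).$$

On the event above such a member exists. Approximating general sets by rational ones, we get

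$$\Big|\int_A(\rho m-\tilde\rho\tilde m)\Big|\lesssim\varepsilon(|A|+V)\qquad\text{for all }A\in\mathcal A. \tag{A.4}$$

We shall deduce from (A.4) that

$$|T_\ell-\Phi(\rho)m(0)|\lesssim\varepsilon\log n. \tag{A.5}$$

*Step 2: a scale and three integral bounds.* Let $P$ and $\tilde P$ be the Taylor polynomials of degree $k$ of $m$ and $\tilde m$ at 0. Write $|F|_\lambda$ for the supremum of $|F|$ on the complex ball of radius $\lambda$. For polynomials of bounded degree, this is equivalent to every other norm after the substitution $z=u/\lambda$.

Put $s:=\|\nabla P(0)\|$, and let $M$ be a large constant. Let $\lambda$ be the smallest number not less than $H$ for which

$$|P(0)|\le p:=\max\{s\lambda/4,\ M\lambda^{\min(b,2)}\}.$$

Then $\lambda\le M^{-1/2}$, $|P|_\lambda\lesssim p$, and $\max(\lambda^2,\lambda^b)\le p/M$. Also $|P(0)|=p$ if $\lambda>H$.

Call the case $p=s\lambda/4$ *regular*, and the remaining case *flat*. In the flat case, $p\lambda^\gamma\le M\lambda^b$, because $b\le2+\gamma$. In the regular case, $\lambda/s\le1/(4M)$. For large $M$, the gradient $\nabla P$ then stays within $s/10$ of $\nabla P(0)$ on the ball of radius $\sqrt D\lambda$.

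Below, $\chi$ is a smooth function supported inside the unit ball, and $\zeta$ is a smooth function supported in $[-2,2]$. Constants may depend on bounds for finitely many of their derivatives. The first bound is

$$\Big|\int(\rho P-\tilde\rho\tilde P)\,\chi(u/\lambda)\,du\Big|\lesssim\lambda^{b+D}, \tag{A.6}$$

and it also holds with $H$ in place of $\lambda$. The second holds in the regular case, for $\delta'\ge\delta$:

$$\Big|\int(\rho P-\tilde\rho\tilde P)\,\chi(u/\lambda)\,\zeta\Big(\frac P{s\delta'}\Big)du\Big|\lesssim\lambda^b\,\delta'\lambda^{D-1}. \tag{A.7}$$

To prove them, write $\chi$ as an integral of indicators of boxes in $[-1,1]^D$ against $\pm\partial_1\cdots\partial_D\chi$. Write $\zeta$ likewise in terms of intervals. The resulting sets belong to $\mathcal A$ and have volume $O(\lambda^D)$ and $O(\delta'\lambda^{D-1})$, respectively. Now use (A.4), the Taylor errors $O(\lambda^b)$, and the inequalities $\varepsilon\le\lambda^b$ and $V\le\delta\lambda^{D-1}$.

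In the regular case, rotate the chart so that $\nabla P(0)$ points along the first axis. Fix an integer $J$ with $(\delta/H)^J\le\delta^\gamma$, taking $J=0$ if $\gamma=0$. This is possible because $b>1+\gamma$. The third bound states that, if $\|F\|_{C^\gamma}\lesssim1$ and $\int y^j\zeta(y)dy=0$ for $0\le j<J$, then

$$\Big|\int F\,\chi(u/\lambda)\,\zeta\Big(\frac P{s\delta}\Big)du\Big|\lesssim\delta^{1+\gamma}\lambda^{D-1}=\varepsilon\lambda^{D-1}. \tag{A.8}$$

Indeed, fix $u_2,\dots,u_D$. The integrand is supported on an interval of length $O(\delta)$ in $u_1$. There $F$ is within $O(\delta^\gamma)$ of a polynomial in $u_1$ with bounded coefficients, which we take to be zero if $\gamma=0$. Replace $F$ by this polynomial and substitute $y=P/s$. The $j$th derivative of the inverse substitution is $O(\lambda^{1-j})$, so the factor multiplying $\zeta(y/\delta)$ has $J$th derivative $O(\lambda^{-J})$. Its integral against $\zeta(y/\delta)$ is therefore $O(\delta(\delta/\lambda)^J)$. Integration over the other variables proves (A.8).

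*Step 3: the two factorizations differ by the exponential of a polynomial.* We find a real polynomial $S$ of degree at most $k$ such that

$$|S|_\lambda\lesssim1,\qquad|\tilde P-e^SP|_\lambda\lesssim\lambda^b. \tag{A.9}$$

Let $S_0$ be the Taylor polynomial of $\log(\rho/\tilde\rho)$ of degree $\lceil\gamma\rceil-1$, with $S_0:=0$ if $\gamma=0$. The function $\rho_1:=e^{S_0}\tilde\rho$ is bounded in $C^\gamma$ and bounded away from zero. It satisfies $\rho_1=\rho+O(\lambda^\gamma)$ for $\|u\|\le\lambda$.

Let $P_1$ be the Taylor polynomial of degree $k$ of $e^{-S_0}\tilde P$. Since $|P_1-e^{-S_0}\tilde P|_\lambda\lesssim\lambda^b$, bounds (A.6) and (A.7) also hold for $\rho P-\rho_1P_1$. The difference $B:=P_1-P$ satisfies

$$\rho_1B=(\rho-\rho_1)P-(\rho P-\rho_1P_1).$$

Multiplying by $BW(u/\lambda)$ and integrating gives $|B|_\lambda\lesssim p\lambda^\gamma+\lambda^b$. In the flat case, this proves (A.9) with $S=S_0$.

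Consider the regular case, in which the constants do not depend on $M$. Divide $B$ by the affine part of $P$:

$$B=R\cdot(P(0)+su_1)+B_0(u_2,\dots,u_D).$$

The divisor equals $4p(u_1/\lambda+z_0)$ with $|z_0|\le1/4$. Hence $|R|_\lambda\lesssim\lambda^\gamma+\lambda^b/p$. Only the terms of $B$ of degree at least two contribute to $R_1:=R-R(0)$, and their coefficients are bounded. So we also have $|R_1|_\lambda\lesssim\lambda^2/p\le1/M$. Using $b\le2+\gamma$, we get

$$p|R_1|_\lambda^2\lesssim\lambda^2|R|_\lambda\lesssim\lambda^b. \tag{A.10}$$

As $P$ differs from its affine part by $O(\lambda^2)$, it follows that

$$P_1=(1+R)P+B_0+O(\lambda^b)\quad\text{in the norm }|\cdot|_\lambda. \tag{A.11}$$

On the real ball, therefore,

$$\rho P-\rho_1P_1=\{\rho-\rho_1(1+R)\}P-\rho_1B_0+O(\lambda^b). \tag{A.12}$$

We next show that $|B_0|_\lambda\lesssim\lambda^b$, assuming that $B_0\ne0$. Choose $\zeta_0$ with integral 1 and vanishing moments of orders $1,\dots,J$, and take it nonnegative if $\gamma=0$. Integrate (A.12) against

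$$|B_0|_\lambda^{-1}\,B_0\,W(u/\lambda)\,\zeta_0(P/(s\delta)).$$

The left side and the remainder contribute $O(\lambda^b\delta\lambda^{D-1})$. The term in braces contributes $O(s\delta\,\varepsilon\lambda^{D-1})$, by (A.8) with $\zeta(y)=y\zeta_0(y)$. This is no larger.

The term $\rho_1B_0$ contributes at least a constant times $|B_0|_\lambda\delta\lambda^{D-1}$. To see this, note that each line parallel to the first axis with $\|(u_2,\dots,u_D)\|\le\lambda/4$ meets $\{P=0\}$ in the ball of radius $\lambda/2$. For $\gamma=0$ the integrand is nonnegative, and equivalence of norms gives the claim. For $\gamma>0$, substitute $y=P/s$ and freeze all factors except $\zeta_0$ at $y=0$. The frozen factors are nonnegative and give the claimed amount, with relative error $O(\delta^{\min(\gamma,1)}+\delta/\lambda)=o(1)$. Thus $|B_0|_\lambda\lesssim\lambda^b$.

Now integrate (A.12) against $PW(u/\lambda)$. By (A.6),

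$$\alpha:=1+R(0)=\frac{\int\rho P^2W(u/\lambda)du}{\int\rho_1P^2W(u/\lambda)du}+O(1/M).$$

Fix $M$ so large that $\alpha$ lies between two positive constants. By (A.10) and (A.11), the polynomial $S:=S_0+\log\alpha+R_1/\alpha$ satisfies (A.9).

*Step 4: passage to the bandwidth $H$.* We show that $S$ can be chosen so that

$$|S|_H\lesssim1,\qquad|\tilde P-e^SP|_H\lesssim\varepsilon, \tag{A.13}$$

$$\Big|\int(\rho-e^S\tilde\rho)\,\chi(u/H)\,du\Big|\lesssim H^D\,\frac{\varepsilon\log n}p. \tag{A.14}$$

Suppose first that $H/\lambda$ is below a sufficiently small constant. Then $|P(0)|=p$, both $P$ and $\tilde P$ vary by $O(pH/\lambda)$ on the ball of radius $H$, and $\varepsilon/p\le(H/\lambda)^b$. Applying (A.6) at scale $H$ with $\chi=W$ shows that $\tilde P(0)/P(0)$ lies between two positive constants.

Consequently, on a complex ball whose radius is a fixed fraction of $\lambda$, we have $|P|\ge p/2$, and $G:=e^{-S}\tilde P/P$ is analytic with real part bounded below by a positive constant. By (A.9), $|\log G|\lesssim\lambda^b/p$ there. Let $S_1$ be the Taylor polynomial of $\log G$ of degree $k$. Cauchy's estimates give

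$$|\log G-S_1|_H\lesssim(\lambda^b/p)(H/\lambda)^{k+1}\le\varepsilon/p.$$

Replacing $S$ by $S+S_1$ yields (A.13). Hence $(\rho-e^S\tilde\rho)P=\rho P-\tilde\rho\tilde P+O(\varepsilon)$ for $\|u\|\le H$. Bound (A.6) at scale $H$, with test function $\chi p/P$, now gives (A.14).

In the remaining situation $\lambda\asymp H$, and (A.13) follows from (A.9). In the flat case, $\rho-e^S\tilde\rho=O(\lambda^\gamma)=O(\varepsilon/p)$, which gives (A.14).

In the regular case, choose $\zeta_*$ equal to 1 near zero, with vanishing moments of orders below $J$. Split the integral in (A.14) using the factors $\zeta_*(P/(s\delta))$ and $1-\zeta_*(P/(s\delta))$. Apply (A.8) to $F=\rho$ and to $F=\tilde\rho$, absorbing $e^S$ into $\chi$. This bounds the first part by $O(\varepsilon H^{D-1})$, which suffices because $p\lesssim H$.

For the second part, the argument $y=P/(s\delta)$ satisfies $|y|\lesssim H/\delta$. On this range a dyadic partition gives

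$$1-\zeta_*(y)=\sum_{0\le j\le C\log n}2^{-j}y\,\tilde\zeta_j(2^{-j}y),$$

where the $\tilde\zeta_j$ are supported in $[-2,2]$ and have uniformly bounded derivatives. By (A.13) and (A.7) with $\delta'=2^j\delta$, each term contributes at most a constant times

$$(2^js\delta)^{-1}\,\varepsilon\,2^j\delta H^{D-1}\asymp H^D\varepsilon/p.$$

Summing over $j$ proves (A.14).

*Step 5: stability of $\Phi$.* If $\rho$ lies between two positive constants, then $\rho e^{-y}+y\ge|y|-C$. So the strictly convex criterion (4) has a unique minimizer with bounded coefficients, and $\Phi(\rho)\asymp1$. Translating $Q$ proves (5).

Let $\rho^*:=e^S\tilde\rho$, $Q:=Q_\rho$ and $Q^*:=Q_{\rho^*}$. Subtract the two first-order conditions in the direction $Q^*-Q$. With $\rho$ and $\rho^*$ evaluated at $Hz$, this gives

$$\int W\rho^*(e^{-Q}-e^{-Q^*})(Q^*-Q)\,dz=\int W(\rho^*-\rho)e^{-Q}(Q^*-Q)\,dz.$$

The left side is $\gtrsim|Q^*-Q|_1^2$. By (A.14), the right side is $\lesssim|Q^*-Q|_1\,\varepsilon\log n/p$. Hence $|\Phi(\rho^*)-\Phi(\rho)|\lesssim\varepsilon\log n/p$.

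By (5) and (A.13), $T_\ell=\Phi(\rho^*)m(0)+O(\varepsilon)$. Since $|m(0)|\le p$, we obtain (A.5).

With probability at least $1-q/n$, (A.5) holds for all coordinates, with the same factor $\Phi(\rho)\asymp1$. Normalization removes this factor. The risk is therefore $O(\varepsilon^2\log^2n+1/n)$, which proves the theorem. □

**Proof of Theorem 5.1.** Linear estimators are clearly separate and equivariant. For the converse, fix the design. Let $\mathbb Y$ be the $n\times q$ matrix with rows $Y_i'$, and define $\sigma(y):=\operatorname{sign}T_1(y)$ on $[-1,1]^n$. Every unit vector $a$ is the first row of a rotation, so equivariance gives

$$\operatorname{sign}\{a'\hat m(\mathbb Y)\}=\sigma(\mathbb Ya). \tag{A.15}$$

Since $q\ge3$, any $y,z\in\mathbb R^n$ with $y_i^2+z_i^2\le1$ are the first two columns of some $\mathbb Y$. Hence there are numbers $A,B$ such that

$$\sigma(y\cos\phi+z\sin\phi)=\operatorname{sign}(A\cos\phi+B\sin\phi)\qquad\text{for all }\phi.$$

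For $z=0$, the values $\phi=\pm\pi/2$ force $B=0$. Thus $\sigma(ty)=\operatorname{sign}(t)\sigma(y)$ for $|t|\le1$, and $\sigma$ extends to $\mathbb R^n$ with this property for all real $t$. On every two-dimensional subspace, the extension is the sign of a linear form.

It follows that $\{\sigma=0\}$ is a subspace which meets every two-dimensional subspace nontrivially. Its codimension is therefore at most one. If it is all of $\mathbb R^n$, put $w=0$. Otherwise choose $y$ with $\sigma(y)=1$. Then $\sigma(ty+z)=\operatorname{sign}t$ whenever $\sigma(z)=0$.

In both cases there is a vector $w$ with $\sigma(y)=\operatorname{sign}(w'y)$ for all $y$. By (A.15), $a'\hat m$ and $a'\mathbb Y'w$ have the same sign for every $a$. Therefore $\hat m=N(\mathbb Y'w)$. □

**Proof of Theorem 5.2.** Put $h:=n^{-1/(2b_1+D)}$ and $\varepsilon:=h^{b_1}$, so that $nh^D\varepsilon^2=1$.

For the upper bound, Taylor expansion shows that $\rho(u)\{m(u)-m(0)\}$ is a polynomial of degree less than $b_1$ without constant term, plus $O(\|u\|^{b_1})$. Take a bounded kernel $K$ on the unit ball, with integral 1, which annihilates such polynomials. Choose it nonnegative when $b_1\le2$.

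Let $w_i:=K(U_i/h)/(nh^Df(U_i))$, with $w_i:=0$ outside the chart, and put $T:=\sum w_iY_i$. Then

$$\mathrm ET=\bar\rho\,m(x_0)+O(\varepsilon),\qquad\mathrm E\|T-\mathrm ET\|^2\lesssim\varepsilon^2,\qquad\bar\rho:=\int K(z)\rho(hz)dz.$$

We have $\bar\rho\ge\rho_0/2$, by positivity of $K$ if $b_1\le2$ and because $\rho$ is Lipschitz otherwise. The inequality $\|N(T)-m(x_0)\|\le2\|T-\bar\rho m(x_0)\|/\bar\rho$ gives the rate.

If $b_1\le2$, the same argument applies to the Langevin kernel, which is proportional to $\exp\{-\|v\|^2/(2h^2)\}$. It annihilates linear functions of $u$, and the expansion holds over the whole sphere with remainder $O(\|v\|^{b_1})$.

For the lower bound, Theorem 3.1 allows us to assume that $\beta>1+\gamma$. On $\mathbb R^d$ define $\chi_j(z):=z_j(1-W(z))/\|z\|^2$. These functions are bounded, as are their derivatives. For a small constant $c$, consider the model $(r_0,0)$ and the $2d$ models

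$$(r_j^\pm,\ cv_j),\qquad r_j^\pm:=r_0\{1\pm ch^\gamma\chi_j(v/h)\}.$$

All are in the class and have $m(x_0)=(1,0,\dots,0)'$. Let $\Delta^2$ be their largest risk. We may assume that $\Delta\le\varepsilon$.

By Markov's inequality, there is a design for which all $2d+1$ conditional risks are $O(\Delta^2)$ and only $O(nh^D)$ points satisfy $\|v\|\le h$. Fix such a design. Write $T:=\sum w_iY_i$ and $\langle F\rangle:=\sum w_iF(X_i)$. Necessarily $w\ne0$, and in every model $\mathrm E\|T-\mathrm ET\|^2\le\|w\|^2$.

Under $(r_0,0)$, the Paley–Zygmund and Chebyshev inequalities show that, with probability bounded away from zero, both $|T_2|\gtrsim\|w\|$ and $\|T\|\lesssim|\langle1\rangle|+\|w\|$. Hence $\|w\|\lesssim\Delta|\langle1\rangle|$. Rescale the weights by a positive factor so that $|\langle1\rangle|=1$.

In each model there is now positive probability that, simultaneously, $\|T-\mathrm ET\|\lesssim\Delta$, $T_1>0$ and $|T_2|\lesssim\Delta T_1$. Therefore

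$$\langle r\rangle\ge-C\Delta,\qquad|\langle rg\rangle|\lesssim\Delta(1+|\langle r\rangle|).$$

Since $\langle r_j^+\rangle+\langle r_j^-\rangle=2r_0\langle1\rangle$, both summands are bounded. Taking the difference of $\langle rg\rangle$ between the two models then gives $h^\gamma|\langle v_j\chi_j(v/h)\rangle|\lesssim\Delta$. Summing over $j$ yields

$$\varepsilon\,|\langle1-W(v/h)\rangle|\lesssim\Delta.$$

Finally, the Cauchy–Schwarz inequality gives $|\langle W(v/h)\rangle|\lesssim\|w\|(nh^D)^{1/2}\lesssim\Delta/\varepsilon$. Thus $1=|\langle1\rangle|\lesssim\Delta/\varepsilon$. □

**Proof of Corollary 6.1.** The family lies in $\mathcal P(2+\gamma,\gamma)$ once $L$ is enlarged. It contains the affine models used in Theorems 4.1 and 5.2. This gives the statements on separate and linear estimators.

For the unrestricted bound, let $\tilde X:=(1,X')'$ and $\vartheta:=(\theta_0,\theta')'$. Model (6) implies

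$$\mathrm E[Y^{(1)}\tilde X\tilde X']\,\vartheta=\mathrm E[Y^{(2)}\tilde X].$$

Since $\mu_1\ge\rho_0/\sqrt2$, the smallest eigenvalue of the matrix is at least $\rho_0/(\sqrt2d)$. Solve the empirical version of this equation when the empirical matrix has smallest eigenvalue at least half this bound, and put $\hat\vartheta=0$ otherwise. All summands are bounded, so the exceptional event has exponentially small probability and $\mathrm E\|\hat\vartheta-\vartheta\|^2=O(1/n)$. Substitution in (6) completes the proof. □
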